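# A Constant-Factor Guarantee for the Whittle Index Policy in Collapsing Bandits with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collapsing bandit is a restless bandit in which the state of an arm is seen only when the arm is activated. We prove a worst-case guarantee for the Whittle index policy on such problems under the long-run average criterion. We assume that the arms are monotone and ergodic, that activation never hurts, and that its long-run benefit is larger in worse states. Each arm either has two states, or has three states, is indexable, and deteriorates between activations. For any number of nonidentical arms, any budget and any initial beliefs, the policy then obtains at least $1/28$ of the optimal gain over never activating. This covers all ergodic, positively correlated Gilbert–Elliott channels, for which the known constant-factor guarantees require a modified or different policy. Indexable deteriorating arms with $K$ states can be included with a factor $O(K)$ in place of 28. An example shows that no constant exists without diminishing returns.

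## I. Introduction

A health worker who can call only a few patients each day learns about those patients alone. A transmitter that senses a few of many fading channels is in the same position. Both problems are modeled by collapsing bandits [1], [3], [4], and the usual solution is Whittle's policy [2]: compute an index for each arm separately and activate the arms with the largest indices.

Most theory for these models concerns the existence and computation of the index. Meshram, Krishna and Kaza [1] study these questions for three states. In their simulations with fifty arms, the index policy matches or beats the myopic and round-robin policies. We ask what the policy is guaranteed to earn when the arms differ and their number is finite.

The difficulty is that the index justifies an exploratory activation by assuming that a discovery will be followed up. Another arm with a higher index may take the slot first, and the discovery then goes stale. The second arm may lose its own discovery to a third. We show that such chains of interruptions cannot destroy more than a fixed fraction of the attainable gain.

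### A. Related Work

Liu and Zhao [3] obtained the index for Gilbert–Elliott channels. For identical positively correlated channels, the policy is myopic and optimal [3], [11]. Mate et al. [4] introduced collapsing bandits with action-dependent transitions, and a closed-form index for a reset model is given in [12]. Three-state arms need not be indexable [13]. We do not use the indexability conditions of [1].

The closest work is by Guha, Munagala and Shi [5]. For nonidentical positively correlated channels with one activation per slot, they give a 2-approximation based on a balanced Lagrange multiplier. They obtain the same factor for a *modified* Whittle rule, which gives extra priority to certain channels just seen to be good. The modification prevents the interruptions described above. They also show that the myopic policy can lose a factor of order $N$. We know of no earlier constant guarantee for the unmodified policy on these channels, even with one activation per slot.

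Asymptotic optimality is known for many copies of finitely many arm types, under global attractor or recurrence conditions [6]–[8]. These conditions are hard to verify, and other policies have been designed to avoid them [10]. Indexability alone gives no guarantee: Ghosh et al. [9] exhibit an unbounded loss under discounting.

#### Our Contributions

1. We prove the $1/28$ guarantee under Assumption 1, for two-state arms and indexable deteriorating three-state arms (Theorem 1). The constant is independent of the number of arms, the budget, the reward scales and the mixing times.
2. We introduce a potential that records, at each price level, the $B$ longest-lived discoveries (Lemma 5). It controls the loss from interruptions. Integration over price levels is inspired by Weber's analysis of the Gittins index [14], and balancing the multiplier is taken from [5].
3. We show that the diminishing-returns assumption cannot be dropped (Proposition 1).

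Section II gives the model and Section III the relaxation. Section IV studies one arm, Section V proves the guarantee, and Section VI gives the counterexample. Section VII concludes. The single-arm lemmas are proved in the appendices.

## II. Mathematical Model

There are $N$ independent arms, and at most $B<N$ may be activated in each slot. An arm has states $0,\dots,K-1$, with larger states healthier. It has transition matrices $P^0,P^1$ and reward vectors $r^0,r^1$ for the passive and active actions. All of these may vary between arms. We omit the arm subscript when possible.

We write $\succeq$ for first-order stochastic dominance. The Dobrushin coefficient of a matrix is $\delta(P)=\frac12\max_{i,j}\|P_{i\cdot}-P_{j\cdot}\|_1$. A matrix is *monotone* if its rows increase in the order $\succeq$. Every TP2 matrix is monotone.

### A. Belief Update

Beliefs are row vectors. Under the passive action, $\omega$ becomes $\tau(\omega)=\omega P^0$. Under the active action, state $s$ is observed with probability $\omega_s$, and the belief becomes $\Gamma_s$, row $s$ of $P^1$.

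### B. Problem Formulation

Suppose $\delta(P^0)<1$. Let $\bar r$ be the average reward of an arm that is never activated, and put $\varphi=\sum_{t\ge0}(P^0)^t(r^0-\bar r\mathbf 1)$. Define the *benefit* of an activation by

$$b=r^1-r^0+(P^1-P^0)\varphi,\qquad R(\omega)=\omega b.$$

Then $r^a=\bar r\mathbf 1+ab+\varphi-P^a\varphi$ for $a=0,1$. Hence any policy has expected reward $J\sum_n\bar r_n+G_J+O(1)$ over $J$ slots, where

$$G_J=\mathbb E\sum_{t<J}\sum_{n=1}^N a_n(t)\,R_n(\omega_n(t)). \tag{1}$$

Throughout, $O(1)$ may depend on the instance but not on $J$. We measure a policy by its long-run benefit $G_J/J$. If rewards are nonnegative, a multiplicative guarantee for the benefit implies the same guarantee for the total reward.

**Assumption 1.** Each arm satisfies the following.

1. The matrices $P^0,P^1$ are monotone with Dobrushin coefficients below one, and $r^0,r^1$ are nondecreasing in the state.
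2. *Activation helps:* $r^1\ge r^0$, and each row of $P^1$ dominates the corresponding row of $P^0$.
3. *Diminishing returns:* $b_0\ge b_1\ge\dots\ge b_{K-1}$.

Parts 1 and 2 imply that $\varphi$ is nondecreasing and that $b\ge0$.

**Definition 1.** An arm is *deteriorating* if $\Gamma_sP^0\preceq\Gamma_s$ for every $s$. An arm satisfying Assumption 1 is *admissible* if either

- (a) it has two states and $P^0$ is irreducible, or
- (b) it is deteriorating and indexable in the sense of Definition 2 below.

**Remark 1.** For two states, put $d=r^0-r^1$. Then

$$b_0-b_1=(d_1-d_0)+\bigl(\delta(P^0)-\delta(P^1)\bigr)(\varphi_1-\varphi_0).$$

So diminishing returns follows from the condition $d_0\le d_1$ of [1] together with $\delta(P^1)\le\delta(P^0)$.

A positively correlated Gilbert–Elliott channel with rate $c$ is the case $P^0=P^1$, with the usable state labeled 0, $r^0=(0,c)$ and $r^1=(c,c)$. Here $b=(c,0)$, so $G_J$ is the expected throughput.

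## III. Decoupling of the Restless Bandit

Charge a price $\lambda$ for each activation, which is equivalent to subsidizing passivity. The single-arm optimality equation is

$$\rho^\lambda+h^\lambda(\omega)=\max\Bigl\{R(\omega)-\lambda+\sum_s\omega_sh^\lambda(\Gamma_s),\ h^\lambda(\tau(\omega))\Bigr\}. \tag{2}$$

**Lemma 1.** Under Assumption 1, equation (2) has a solution with $h^\lambda(\Gamma_{K-1})=0$, obtained as a vanishing-discount limit, with the following properties.

- (a) The function $h^\lambda$ is nonincreasing for $\succeq$ and Lipschitz uniformly in $\lambda$. The gain $\rho^\lambda$ is nonnegative, nonincreasing and 1-Lipschitz in $\lambda$.
- (b) $R(\omega)+\sum_s\omega_sh^\lambda(\Gamma_s)\ge h^\lambda(\tau(\omega))$. Consequently, for $\lambda\ge0$,

$$R(\omega)+\sum_s\omega_sh^\lambda(\Gamma_s)\ge h^\lambda(\omega)+\rho^\lambda. \tag{3}$$

The proof is in Appendix A. We fix such a solution for every $\lambda$.

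Summing (2) along the trajectories of all arms shows that every feasible policy satisfies

$$G_J\le J\Psi+O(1),\qquad \Psi=\min_{\lambda\ge0}\Bigl\{B\lambda+\sum_n\rho_n^\lambda\Bigr\}. \tag{4}$$

**Definition 2.** An arm is *indexable*, with Whittle index $W$, if at every belief $\omega$ that can occur, the active term attains the maximum in (2) for $\lambda\le W(\omega)$ and the passive term attains it for $\lambda\ge W(\omega)$. The *Whittle policy* activates $B$ arms of largest index in each slot, with ties broken arbitrarily.

Lemma 1(b) gives $W\ge0$. Since $\|\tau^{t+1}(\omega)-\tau^t(\omega)\|_1\le2\delta(P^0)^t$, Lemma 1(a) gives, uniformly in $\omega$,

$$\sum_{t\ge0}\bigl|h^\lambda(\tau^{t+1}(\omega))-h^\lambda(\tau^t(\omega))\bigr|=O(1). \tag{5}$$

## IV. Single-Armed Restless Bandit

### A. Two-State Arms

Represent the belief by $x=\omega_0$. Then $\tau(x)=P^0_{10}+\delta x$, where $\delta=\delta(P^0)$, and $\tau$ has a fixed point $\pi\in(0,1)$.

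Call an observation of state 0 a *hit* and an observation of state 1 a *miss*. They lead to the beliefs $q=P^1_{00}$ and $x_1=P^1_{10}$, respectively. Put

$$y_k=\tau^{k-1}(q),\quad x_k=\tau^{k-1}(x_1),\quad c=b_0-b_1,\quad L=\frac1{1-q},\quad v=R(q).$$

Thus $R(x)=b_1+cx$. Admissibility gives

$$x_1\le q<1,\qquad x_1\le(1-\delta)\pi,\qquad \tau(x)\ge qx.$$

For $\eta>0$, define

$$f_\eta(x)=\max_{k\ge0}\{\tau^k(x)-k\eta\},\qquad Z_\eta=1-f_\eta(q)+f_\eta(x_1),\qquad \lambda_\eta=b_1+c\,\frac{f_\eta(x_1)-\eta}{Z_\eta}.$$

The next lemma is a version of the known two-state index formulas [3]–[5], in the form that we need.

**Lemma 2.** A two-state arm satisfying Definition 1(a) is indexable, with

$$W(x)=\begin{cases}\lambda_{\tau(x)-x},&x<\pi,\\[1mm] b_1+\dfrac{cx}{1-(q-x)^+},&x\ge\pi.\end{cases} \tag{6}$$

If $c>0$, then $W$ is continuous and strictly increasing, and $\rho^\lambda>0$ exactly when $\lambda<W(\pi)$. Each such $\lambda$ equals $\lambda_\eta$ for a unique $\eta$. With $\sigma=c/Z_\eta$,

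$$\rho^\lambda=\sigma\eta,\qquad h^\lambda(x)=\sigma\bigl(f_\eta(x)-f_\eta(x_1)\bigr). \tag{7}$$

The proof is in Appendix B.

Call a two-state admissible arm *volatile* if $q>\pi$ and $c>0$. A hit on such an arm reveals an opportunity that fades if the arm is left alone. Define

$$S_\mu(x)=R(x)+xL(v-\mu)^+.$$

This is the benefit of an activation plus the surplus, at price $\mu$, from optionally continuing for as long as hits occur. Also put

$$\rho_k=\rho^{W(x_k)},\qquad \hat v=v-\frac{(e-1)c}{L}.$$

**Lemma 3.** A volatile arm has the following properties.

- (a) If $\mu\le W(x_k)$, then $S_\mu(x_k)-\mu\ge k\rho_k\ge0$.
- (b) For all $k$, we have $(L-k)^+\le Ly_k$ and $W(y_k)\le v\le b_0$. If $k<L$, then $W(y_k)\ge\hat v$.
- (c) Let $\lambda\ge0$ and $\rho=\rho^\lambda>0$. Let $m$ be the number of $k$ with $W(x_k)\le\lambda$, which is finite. Then, for all $k,j\ge1$,

$$W(y_k)\ge\lambda+\rho,\qquad S_\lambda(x_k)\ge\rho\min\{k,m+1\}, \tag{8}$$

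$$\lambda+(m+j)\rho_{m+j}\ge\rho\,(m-j). \tag{9}$$

The proof is in Appendix C. Inequality (9) limits how quickly a delay can erode the surplus accumulated since a miss.

### B. Stable Arms

Call an admissible arm *stable* if it is not volatile. A stable arm is either deteriorating or has two states with $c=0$, in which case $h^\lambda\equiv0$. In both cases, at every price, $h^\lambda$ does not decrease in a passive slot after the first activation.

**Lemma 4.** Let a stable arm with $K$ states be scheduled by any policy, and let $g_J$ be its contribution to (1).

- (a) The expected sum of its indices over its activations before time $J$ is at most $Kg_J+O(1)$.
- (b) Fix $\lambda\ge0$. Among the first $J$ slots, let $M'$ count those in which the arm is active or has index at most $\lambda$. Let $M''$ count its activations at index at least $\lambda$. Then

$$g_J\ge\rho^\lambda\,\mathbb EM'+\lambda\,\mathbb EM''-O(1).$$

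The proof is in Appendix D.

## V. Performance of the Whittle Index Policy

**Theorem 1.** Suppose that every arm is admissible and has at most $K$ states. Put $C=\max\{2+e,\,K+1\}$. For every $N$, $B$, initial beliefs and tie-breaking rule, the Whittle policy satisfies

$$G_J\ge\frac{\Psi}{(3+2\sqrt2)\,C}\,J-O(1).$$

In particular, if $K\le3$, its long-run average benefit is at least $1/28$ of the optimum. If all arms are stable, then $G_J\ge\Psi J/2-O(1)$ for every $K$.

The last assertion is the balancing argument of [5] applied to the Whittle policy. The new difficulty lies in the volatile arms.

### A. Accounting for Interruptions

Fix $\lambda>0$ and run the Whittle policy. Let $\Lambda_t$ be the larger of $\lambda$ and the highest index among the passive arms in slot $t$. Put $\xi_t=\Lambda_t-\lambda$.

Call the slot *busy* if $\xi_t>0$ and *free* otherwise. In a busy slot, every active arm has index at least $\Lambda_t$. In a free slot, every passive arm has index at most $\lambda$.

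An activation of a volatile arm has *type M* or *type H* according to whether that arm's previous observation was a miss or a hit. Its first activation has neither type. The sums $\sum_M$ and $\sum_H$ run over activations of these types before time $J$. In each summand, $x$ is the current belief and the parameters belong to the activated arm.

**Lemma 5.** Under the Whittle policy,

$$\mathbb E\sum_M xL(v-\Lambda_t)^+\le\mathbb E\Bigl[B\sum_{t<J}\xi_t+e\sum_MR(x)+\sum_HR(x)\Bigr]+O(1).$$

*Proof.* Set $\ell_n(t)=(L_n-k)^+$ if arm $n$ is volatile and its latest observation was a hit $k$ slots ago. Set $\ell_n(t)=0$ otherwise. For each price level $\mu$, let $\Phi_t(\mu)$ be the sum of the $B$ largest numbers among $\ell_n(t)\mathbf 1\{\mu<\hat v_n\}$, with the nonvolatile arms contributing zero. The potential

$$\Phi_t=\int_\lambda^\infty\Phi_t(\mu)\,d\mu$$

is bounded. All increments below are conditional on the history at the start of slot $t$.

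A passive slot lowers $\ell_n$ by at most one. An activation at belief $x$ replaces it by $L-1$ with probability $x$, and by zero otherwise. Its expected increment is therefore $x(L-1)$ for type M and for a first activation. For type H, Lemma 3(b) bounds the expected increment below by $x(L-1)-Lx=-x$.

First let $\lambda\le\mu\le\Lambda_t$. Keep a set of $B$ arms attaining $\Phi_t(\mu)$. Each loses at most one in expectation, so the expected increment of $\Phi_t(\mu)$ is at least $-B$. These levels contribute at least $-B\xi_t$ in total.

Now let $\mu>\Lambda_t$. By Lemma 3(b), an arm with a positive term in $\Phi_t(\mu)$ has index at least $\hat v_n>\Lambda_t$, so it is active. Thus $\Phi_t(\mu)$ equals the sum over the $B$ active arms. The next value $\Phi_{t+1}(\mu)$ is at least the sum over those same arms.

Integrating over $\mu>\Lambda_t$, a type-H activation contributes at least

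$$-x(\hat v-\Lambda_t)^+\ge-xb_0\ge-R(x).$$

A first activation contributes a nonnegative amount. A type-M activation contributes at least

$$
\begin{aligned}
x(L-1)(\hat v-\Lambda_t)^+&\ge xL(v-\Lambda_t)^+-x\bigl(v+(e-1)c\bigr)\\
&\ge xL(v-\Lambda_t)^+-eR(x).
\end{aligned}
$$

Sum over $t<J$ and use the boundedness of $\Phi_t$. ∎

**Remark 2.** The coefficient of $B\sum_t\xi_t$ is exactly one, and the proof of Theorem 1 needs this. In a busy slot, an exploratory activation is worth at least $\Lambda_t$. Its share of the loss from interruptions is at most $\Lambda_t-\lambda$. The difference $\lambda$ remains, however high the price rises.

### B. Proof of Theorem 1

If $\sum_n\rho_n^0=0$, then $\Psi=0$ and there is nothing to prove. Otherwise, given $\alpha>0$, continuity provides $\lambda>0$ such that

$$\bar\rho:=\sum_n\rho_n^\lambda=\alpha B\lambda.$$

Then $\Psi\le(1+\alpha)B\lambda$. Let $F$ be the expected number of busy slots before time $J$.

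Give each activation, at belief $\omega$ in slot $t$, the *credit*

$$\kappa=\begin{cases}S_{\Lambda_t}(x)-\xi_t,&\text{type M},\\ W(\omega)-\xi_t,&\text{any other activation of a volatile arm},\\ W(\omega)+R(\omega)-\xi_t,&\text{stable arm}.\end{cases}$$

Let $\mathcal K$ be the expected total credit before time $J$.

*Step 1: credits are covered by benefits.* Split $G_J=G^{\rm vol}+G^{\rm st}$ between volatile and stable arms. Every slot has $B$ activations, so the terms $-\xi_t$ add up to $-B\sum_t\xi_t$. Lemmas 5 and 4(a) give

$$\mathcal K\le\mathbb E\Bigl[(1+e)\sum_MR+\sum_HR+\sum_HW\Bigr]+(K+1)G^{\rm st}+O(1).$$

Each type-H activation follows its own hit and has index at most $b_0$. An activation at belief $x$ produces a hit with probability $x$, and $xb_0\le R(x)$. Hence $\mathbb E\sum_HW\le G^{\rm vol}$, and

$$\mathcal K\le(2+e)G^{\rm vol}+(K+1)G^{\rm st}+O(1)\le CG_J+O(1). \tag{10}$$

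*Step 2: busy slots generate credit.* Credits in free slots are nonnegative. In a busy slot, each credit is at least $\lambda$. This follows from $W\ge\Lambda_t$, together with Lemma 3(a) for type M. Therefore

$$\mathcal K\ge B\lambda F. \tag{11}$$

*Step 3: free slots generate credit.* We show that every arm, with $\rho=\rho_n^\lambda$, has expected total credit at least

$$\rho\,\mathbb E\bigl[\#\text{free slots}-\#\text{busy slots}\bigr]-O(1)=\rho(J-2F)-O(1). \tag{12}$$

This is clear when $\rho=0$. For a stable arm, $\kappa\ge R(\omega)$ and every free slot counts in $M'$, so Lemma 4(b) applies.

Consider a volatile arm with $\rho>0$. A *spell* consists of the slots after one activation, up to and including the next activation. The slots outside completed spells consist of the first activation and at most two passive runs. Each free passive slot raises $h^\lambda$ by $\rho$, so by (5) these runs contain $O(1)$ free slots.

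It now suffices to prove that the credit at the end of each spell is at least $\rho$ times the number of its free slots minus the number of its busy slots. Let $k$ be the length of the spell. There are three cases.

- *The spell follows a hit.* By (8), the index exceeds $\lambda$ throughout, so only the last slot can be free. If it is free, then $\kappa=W(y_k)\ge\rho$. Otherwise $\kappa\ge0$ suffices.
- *The spell follows a miss and ends in a free slot.* Every passive slot after the first $m$ is busy. The spell thus has at most $\min\{k,m+1\}$ free slots. Since $\kappa=S_\lambda(x_k)$, (8) gives the claim.
- *The spell follows a miss and ends in a busy slot.* Then $W(x_k)>\lambda$, so $k=m+j$ with $j\ge1$. The spell has at most $m$ free slots and at least $j$ busy slots. Lemma 3(a) and (9) give $\kappa\ge\lambda+k\rho_k\ge\rho(m-j)$.

This proves (12). Summing over the arms,

$$\mathcal K\ge\alpha B\lambda(J-2F)-O(1). \tag{13}$$

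*Step 4: combining the bounds.* Add $2\alpha$ times (11) to (13) and apply (10):

$$(1+2\alpha)\,C\,G_J\ge\alpha B\lambda J-O(1)\ge\frac{\alpha}{1+\alpha}\Psi J-O(1).$$

At $\alpha=1/\sqrt2$, we have $(1+\alpha)(1+2\alpha)/\alpha=3+2\sqrt2$. For $K\le3$, the resulting constant is $(3+2\sqrt2)(2+e)<28$. Comparison with the optimum follows from (4).

If all arms are stable, take $\alpha=1$. Summing Lemma 4(b) gives

$$G_J\ge\bar\rho(J-F)+B\lambda F-O(1)=B\lambda J-O(1)\ge\Psi J/2-O(1).\qquad∎$$

## VI. An Example Without Diminishing Returns

**Proposition 1.** For every $\theta>0$, there are two indexable two-state arms with irreducible passive matrices that satisfy parts 1 and 2 of Assumption 1, and for which the following holds. With $B=1$, the Whittle policy obtains less than $\theta$ times the optimal average benefit.

*Proof.* Take small $a,\varepsilon>0$, and start both arms at their passive stationary beliefs. The first arm has

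$$P^0=\begin{pmatrix}1-\varepsilon^2&\varepsilon^2\\1-\varepsilon^2&\varepsilon^2\end{pmatrix},\quad P^1=\begin{pmatrix}1-\varepsilon&\varepsilon\\\varepsilon^2&1-\varepsilon^2\end{pmatrix},\quad r^0=r^1=(0,1).$$

Here $b=(\varepsilon-\varepsilon^2,\,1-2\varepsilon^2)$ is increasing. Always activating this arm yields benefit $g=(1+\varepsilon)^{-1}-\varepsilon^2$ per slot.

The construction in Appendix A solves (2), now with $h^\lambda$ nondecreasing. The passive term of (2) is constant, and the active term increases with $\omega_1$. If $\rho^\lambda>0$, activation is optimal at $\omega_1=\varepsilon^2$, and hence at every belief that occurs. Thus $\rho^\lambda=(g-\lambda)^+$. For $\lambda\ge g$, the problem is an optimal stopping problem whose continuation value decreases with $\lambda$. So the arm is indexable, and $W\le1$ because $R\le1$.

The second arm has

$$P^0=\begin{pmatrix}1-a&a\\a&1-a\end{pmatrix},\quad P^1=\begin{pmatrix}0&1\\0&1\end{pmatrix},\quad r^0=r^1=(0,8a).$$

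It is admissible, with $b=(4-4a,\,4a)$ and $W(\pi)=2$. Its average benefit under any policy is at most $4a$. By Lemma 2, its index exceeds 1 once $T=T(a)$ slots have passed since its last activation.

The Whittle policy therefore leaves the first arm passive at least once in every $T$ slots. That arm is then in state 1 with probability at most $\varepsilon^2+T\varepsilon$ at all times. The policy's average benefit is at most $4a+T\varepsilon$, while the optimum is at least $g$. Choose $a$ small, and then $\varepsilon$ small. ∎

Both arms have TP2 matrices and action-independent increasing rewards. They therefore satisfy the structural assumption of [1], whose condition on immediate reward differences cannot replace diminishing returns in Theorem 1.

## VII. Conclusion

Under Assumption 1, the unmodified Whittle policy is a constant-factor approximation for nonidentical two-state collapsing bandits and indexable deteriorating three-state arms. The guarantee holds for every population size and budget, and it requires no attractor condition.

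We have not optimized the constant 28. The theorem concerns average reward, and it does not cover three-state arms that fail the deterioration condition. Those two extensions remain open.

## References

[1] R. Meshram, A. Krishna and K. R. Kaza, "Whittle index policy for three state collapsing bandits," arXiv:2610.36733, 2026.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] A. Mate, J. A. Killian, H. Xu, A. Perrault and M. Tambe, "Collapsing bandits and their application to public health interventions," *NeurIPS*, 2020.

[5] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[6] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

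[7] N. Gast, B. Gaujal and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064, 2020.

[8] W. Ouyang, A. Eryilmaz and N. B. Shroff, "Asymptotically optimal downlink scheduling over Markovian fading channels," *IEEE INFOCOM*, 2012.

[9] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe, "Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits," *AAMAS*, 2023.

[10] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

[11] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," *Allerton Conference*, 2009.

[12] J. Niño-Mora and Á. Pellitero García, "A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws," arXiv:2601.06976, 2026.

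[13] K. Liu and Q. Jia, "A $t$-step boundary approximation and policy-evaluation index for partially observable restless bandits," arXiv:2608.24167, 2026.

[14] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, 1992.

## Appendix A: Proof of Lemma 1

Let $U_\beta$ be the optimal discounted value when activation earns $R(\omega)-\lambda$ and passivity earns zero. Value iteration from zero produces maxima of linear functions $\omega\mapsto\omega z$. If $U$ is the current iterate, each new vector has the form

$$b-\lambda\mathbf 1+\beta\,(U(\Gamma_s))_s\qquad\text{or}\qquad\beta P^0z.$$

Put $\gamma=\max_a\delta(P^a)$. By induction, all these vectors are nonincreasing and have span at most $\operatorname{span}(b)/(1-\gamma)$. The span estimate is the argument of [1, Lemma 4].

Hence $U_\beta$ is nonincreasing for $\succeq$ and Lipschitz uniformly in $\beta$ and $\lambda$. Along a subsequence $\beta\uparrow1$, the functions $U_\beta-U_\beta(\Gamma_{K-1})$ and the numbers $(1-\beta)U_\beta(\Gamma_{K-1})$ converge to a solution of (2). Since $h^\lambda$ is bounded, $\rho^\lambda$ is the optimal long-run average of $a(R-\lambda)$. This proves (a).

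For (b), note that $V(\omega)=U_\beta(\omega)+\omega\varphi$ is the discounted value, at price $\lambda$, for the rewards

$$\tilde r^a=r^a-\bar r\mathbf 1+(1-\beta)P^a\varphi.$$

These vectors are nondecreasing, and $\tilde r^1\ge\tilde r^0$. The same induction shows that $V$ is convex and nondecreasing for $\succeq$. Therefore

$$\sum_s\omega_sV(\Gamma_s)\ge V(\omega P^1)\ge V(\omega P^0).$$

So the active action value is at least the passive action value minus $\lambda$. This difference of action values is the same for $V$ and $U_\beta$. Letting $\beta\uparrow1$ proves the first inequality of (b), and (3) follows from (2). ∎

## Appendix B: Proof of Lemma 2

If $c=0$, then $h^\lambda\equiv0$ and $W\equiv b_1$. Assume $c>0$.

*Uniqueness.* We first show that (2) has at most one solution with $h$ continuous, nondecreasing in $x$, and $h(x_1)=0$. The gain $\rho$ is the optimal average, so it is unique. Put $H=h(q)$ and $u(x)=R(x)-\lambda+xH$.

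If $\rho>0$, iterating (2) gives $h(x)=\sup_k\{u(\tau^k(x))-(k+1)\rho\}$. If $\rho=0$, then $h(x_1)\ge h(x_k)\to h(\pi)$, so $h(\pi)=0$ and $h(x)=\sup_ku(\tau^k(x))^+$. In both cases, setting $x=q$ gives a fixed-point equation for $H$ with Lipschitz constant at most $\max\{q,\pi\}<1$. This determines $H$, and hence $h$.

*The function $\lambda_\eta$.* The map $f_\eta$ is nondecreasing and 1-Lipschitz, so $Z_\eta\ge1-q+x_1>0$. Away from breakpoints, the $\eta$-derivative of $f_\eta(z)$ is $-k(z)$, where

$$k(z)=\#\{i\ge0:\delta^i(\tau(z)-z)>\eta\}.$$

We have $k(x_1)\ge k(q)$. Also $A=f_\eta(x_1)-\eta$ is less than $Z_\eta$, because $f_\eta(q)\le1$. The derivative of $\lambda_\eta$ therefore has the sign of

$$-(k(x_1)+1)Z_\eta+A\bigl(k(x_1)-k(q)\bigr)\le-(k(q)+1)Z_\eta<0.$$

As $\eta\downarrow0$, $f_\eta(z)\to\max\{z,\pi\}$, so $\lambda_\eta\to W(\pi)$. As $\eta\to\infty$, $\lambda_\eta\to-\infty$. Hence (6) is continuous and strictly increasing, and each $\lambda<W(\pi)$ has a unique $\eta$.

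*Prices below $W(\pi)$.* Take the pair (7), for which $h(q)=\sigma-c$. The active and passive terms of (2) are

$$\rho+\sigma\bigl(x-f_\eta(x_1)\bigr)\qquad\text{and}\qquad\rho+\sigma\bigl(f_\eta(\tau(x))-\eta-f_\eta(x_1)\bigr).$$

Since $f_\eta(x)=\max\{x,f_\eta(\tau(x))-\eta\}$, equation (2) holds. The active term is maximal exactly when $\tau(x)-x\le\eta$, and the passive term exactly when $\tau(x)-x\ge\eta$. This agrees with (6).

*Prices at least $W(\pi)$.* Put $u(x)=R(x)-\lambda+xL(v-\lambda)^+$, and take $\rho=0$ and $h=u^+$. For $x\ge\pi$, the number $u(x)$ is strictly decreasing in $\lambda$ and vanishes at $W(x)$. So $h=0$ on $[0,\pi]$.

Moreover $h(q)=L(v-\lambda)^+$, so $u$ is the active term. Since $\tau(x)\le\max\{x,\pi\}$, we have $h(\tau(x))\le h(x)$. Thus (2) holds, with the optimal actions given by (6). ∎

## Appendix C: Proof of Lemma 3

For a volatile arm, $\pi<q\le P^0_{00}$ forces $\delta>0$. Hence $x_k$ increases strictly to $\pi$, and $y_k$ decreases to $\pi$. At a price $w<W(\pi)$, activation is optimal at $q$, so

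$$h^w(q)=L(v-w-\rho^w)\le L(v-w)^+. \tag{14}$$

(a) Take $w=W(x_k)$. Passivity is optimal at $x_1,\dots,x_{k-1}$, so $h^w(x_k)=(k-1)\rho_k$. Activation is optimal at $x_k$, so

$$R(x_k)-w+x_kh^w(q)=k\rho_k.$$

Apply (14), and note that $S_\mu(x_k)-\mu$ decreases in $\mu$.

(b) Since $\tau(x)\ge qx$, we have $y_k\ge q^k\ge1-k/L$. Also $W(y_k)\le W(q)=v$. If $k<L$, then $y_k\ge q\,(1-1/L)^{L-1}\ge q/e$. By (6),

$$v-W(y_k)=\frac{c(1-q)(q-y_k)}{1-q+y_k}\le\frac cL\cdot\frac{q-y_k}{y_k}\le\frac{(e-1)c}{L}.$$

(c) The gain is 1-Lipschitz and vanishes at $W(\pi)$. Hence $\lambda+\rho\le W(\pi)\le W(y_k)$, and $m$ is finite. We have $h^\lambda(x_k)=(k-1)\rho$ for $k\le m+1$, and $h^\lambda$ is nondecreasing. Now (3) and (14) give the second part of (8).

Inequality (9) is trivial for $j\ge m$, so let $1\le j<m$ and $k=m+j$. Put $\eta_i=x_{i+1}-x_i=\delta^{i-1}\eta_1$ and $Z_i=Z_{\eta_i}$. Since $f_\eta(q)=q$, Lemma 2 gives

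$$\rho_i=\frac{c\eta_i}{Z_i},\qquad Z_i=1-q+x_1+\sum_{l<i}(\eta_l-\eta_i)=1-q+x_1+(1-\delta)\sum_{l<i}l\,\eta_l.$$

The $\eta_l$ decrease, so $Z_i/(i(i-1))$ is nonincreasing for $i\ge2$. Also $\rho_m\ge\rho$. Therefore

$$k\rho_k=k\rho_m\delta^j\frac{Z_m}{Z_k}\ge\rho\,\delta^j\,\frac{m(m-1)}{m+j-1}\ge\rho\,\delta^j(m-j). \tag{15}$$

Next write $\lambda=\lambda_\eta$, so that $\eta_{m+1}<\eta\le\eta_m$ and $\rho=\sigma\eta$. Inequality (3) at $x_1$ reads $b_1+\sigma(x_1-\eta)\ge0$. Hence

$$\lambda\ge\sigma\bigl(f_\eta(x_1)-x_1\bigr)=\sigma\sum_{i=1}^m(\eta_i-\eta).$$

Every summand is nonnegative, and $\eta_i\ge\delta^{-j}\eta$ for $i\le m-j$. It follows that

$$\lambda\ge\rho(m-j)(\delta^{-j}-1)\ge\rho(m-j)(1-\delta^j).$$

Adding this to (15) proves (9). ∎

## Appendix D: Proof of Lemma 4

For a price $w\ge0$, let

$$D_t^w=a(t)R(\omega(t))+\mathbb E\bigl[h^w(\omega(t+1))\mid\text{history},\,a(t)\bigr]-h^w(\omega(t)).$$

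In an active slot, $D_t^w\ge\rho^w$ by (3), and $D_t^w=\rho^w+w$ if the index is at least $w$. In a passive slot, $D_t^w=\rho^w$ if the index is at most $w$. By stability, $D_t^w\ge0$ in every slot after the first activation. By (5), any negative terms before that activation sum to $O(1)$ in absolute value. Summing with $w=\lambda$ proves (b).

For (a), discard the first activation. Say that a later activation has *class $s$* if the previous observation was $s$. Consider such an activation at belief $\omega$, and put $w=W(\omega)$. Stability and monotonicity give

$$h^w(\omega)\ge h^w(\Gamma_s)\ge h^w(\Gamma_i)\qquad(i\ge s).$$

The active term attains (2) at price $w$, and $\rho^w\ge0$. Hence

$$w-R(\omega)\le\sum_{i<s}\omega_i\bigl(h^w(\Gamma_i)-h^w(\Gamma_s)\bigr). \tag{16}$$

If the activation observes a state $i<s$, start an *excursion* in the next slot. End it with the first subsequent activation that observes a state at least $s$, or at the horizon $J$ if that comes first.

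During the excursion $D^w_t\ge0$. By optional stopping, its conditional expected benefit is at least $h^w(\Gamma_i)-h^w(\Gamma_s)$, minus a constant times the probability that the horizon cuts it short. The constant is independent of $w$ by Lemma 1(a).

For fixed $s$, these excursions are disjoint, because another class-$s$ activation requires an observation of $s$. At most one is cut short. Benefits are nonnegative, so the expected sum of the right side of (16) over all class-$s$ activations is at most $g_J+O(1)$.

For $s=0$, the right side is zero. Summing over the other $K-1$ classes and adding the terms $R(\omega)$ gives $Kg_J+O(1)$. ∎
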